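# Reaching Pareto Criticality with the Symmetric Rank-One Trust-Region Method, without Assuming Bounded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard convergence theory of the symmetric rank-one (SR1) trust-region method assumes that the model matrices stay bounded, since a single update can multiply their norm by a large factor. We remove this assumption. We find a weighted sum of singular values which proves that, under the usual safeguard, the SR1 matrices grow at most linearly, with a constant exponential in the dimension. Hence, for nonconvex objectives with bounded Hessians whose maximum is bounded below, the multiobjective trust-region method with SR1 updates drives the lower limit of the Pareto criticality measure to zero. With one objective this covers the textbook SR1 method. If that method converges to a nondegenerate minimizer with locally Lipschitz Hessian, its matrices converge. If, moreover, it eventually skips no update and its interior steps are quasi-Newton steps, the rate is Q-superlinear, whereas only an $(n+1)$-step rate was known. Smooth examples with unbounded iterates show that linear growth occurs, that the lower limit cannot be replaced by a limit, that the worst-case iteration count is $\exp(\Theta(\varepsilon^{-2}))$, and that the BFGS update can fail altogether.

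## 1 Introduction

In this work we ask whether a trust-region method still finds Pareto critical points when its model matrix is produced by a quasi-Newton formula.

Villacorta, Oliveira and Soubeyran [1] extended the basic trust-region algorithm [2] to multiobjective problems, with one matrix $H_k$ for all objectives. They proved that the criticality measure $\omega(x^k)$ tends to zero provided that $\sup_k\|H_k\|<\infty$. Their Remark 6.3 leaves the construction of $H_k$ open and mentions BFGS as the scalar practice. The difficulty is that quasi-Newton formulas do not guarantee bounded matrices.

This difficulty is already present with one objective. The update most closely associated with trust regions is SR1, because it can represent negative curvature. It is skipped when its denominator fails an angle test [3, Algorithm 6.2]. Conn, Gould and Toint [4] proved convergence of the SR1 matrices when the steps are uniformly linearly independent. Khalfan, Byrd and Schnabel [5, 6] dispensed with that hypothesis and obtained an $(n+1)$-step superlinear rate. They assume, however, that the matrices are bounded and that the test always holds; see also [3, Theorem 6.7]. Explicit superlinear rates are available for a corrected SR1 scheme on strongly convex functions [7].

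Some growth of $H_k$ is tolerable. Powell [8, 9] showed that $\|H_k\|=O(k)$ still gives $\liminf\|\nabla F(x^k)\|=0$. Grapiglia, Yuan and Yuan [10] extended this to multiobjective problems. Diouane, Habiboullah and Orban [11] proved an iteration bound $\exp(O(\varepsilon^{-2}))$, which is sharp for suitably prescribed matrices. Linear growth can be forced by rejecting large corrections [2, Section 8.4], and limited-memory updates can be controlled too [12]. For full-memory SR1 with the angle test, the only general bound we know of is exponential in $k$, and these theorems do not apply.

We close this gap. Under the assumptions of Section 3, we prove the following.

1. The SR1 matrices satisfy $\|H_k\|=O(k)$, whatever the steps (Theorem 4.1).
2. The method of [1] with SR1 updates satisfies $\liminf\omega(x^k)=0$, and reaches $\omega<\varepsilon$ within $\exp(O(\varepsilon^{-2}))$ iterations (Theorem 5.1).
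3. For one objective and a standard radius rule, convergence to a nondegenerate minimizer with locally Lipschitz Hessian forces the matrices to converge. If eventually no update is skipped and interior steps are quasi-Newton steps, the rate is Q-superlinear (Theorem 5.2).
4. The growth rate, the lower limit and the order of the exponent in items 1 and 2 are sharp (Theorem 6.1). With BFGS in place of SR1, even the lower limit can be positive (Proposition 6.1).

The new ingredient is Lemma 4.1. It gives SR1 a *bounded deterioration* property in the sense of Broyden, Dennis and Moré [13], measured by a function that is not a norm. Given that lemma, our convergence proofs follow the patterns of Powell [8, 9] and of Dennis and Moré [14].

Section 2 fixes notation and Section 3 states the method. Section 4 bounds the matrices, and Section 5 proves convergence. Section 6 contains the examples. Section 7 relates the results to satisficing processes, and Section 8 concludes.

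## 2 Preliminaries

We consider

$$(MOP)\qquad \min\{(F_1(x),\dots,F_p(x)) : x\in\mathbb R^n\},$$

and write $I=\{1,\dots,p\}$. As in [1], let

$$\phi(x)=\max_{i\in I}F_i(x),\qquad \omega(x)=-\min_{\|d\|\le1}\max_{i\in I}\langle\nabla F_i(x),d\rangle .$$

The function $\omega$ is continuous and nonnegative, and it vanishes exactly at the Pareto critical points [15]. Every minimizer of $\phi$ is Pareto critical. If $p=1$, then $\omega=\|\nabla F_1\|$.

Norms are Euclidean or spectral, and $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. For $E\in\mathbb S^n$, let $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ be the absolute values of its eigenvalues, and put $\sigma_{n+1}(E)=0$. We use the inequality of Weyl and the Courant–Fischer formula:

$$|\sigma_i(E)-\sigma_i(E')|\le\|E-E'\|,\qquad \sigma_i(E)=\min_{\dim W=n-i+1}\ \max_{0\ne x\in W}\frac{\|Ex\|}{\|x\|}. \tag{1}$$

## 3 A Quasi-Newton Trust-Region Method

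The model at iteration $k$ is that of [1]:

$$m_k(d)=\max_{i\in I}\{F_i(x^k)+\langle\nabla F_i(x^k),d\rangle\}+\tfrac12\langle d,H_kd\rangle .$$

**SR1-TRMP Algorithm.**

**Step 0.** *Data:* $0<\eta_1\le\eta_2<1$, $\ 0<\gamma_1\le\gamma_2<1\le\gamma_3$, and $c\in(0,1)$.

**Step 1.** *Initialization:* Choose $x^0$, $H_0\in\mathbb S^n$ and $\Delta_0>0$. Set $k=0$.

**Step 2.** *Step calculation:* If $\omega(x^k)=0$, stop. Otherwise compute $d_k$ with $\|d_k\|\le\Delta_k$ that satisfies Assumption 1 below.

**Step 3.** *Acceptance:* Put
$$\rho_k=\frac{\phi(x^k)-\phi(x^k+d_k)}{m_k(0)-m_k(d_k)} .$$
If $\rho_k\ge\eta_1$, the iteration is *successful* and $x^{k+1}=x^k+d_k$. Otherwise $x^{k+1}=x^k$.

**Step 4.** *Radius update:* Choose
$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k],&\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k],&\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k<\eta_1 .\end{cases}$$

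**Step 5.** *Matrix update:* Choose any weights $\lambda_i^k\ge0$ with sum one, and put
$$y_k=\sum_{i\in I}\lambda_i^k\big(\nabla F_i(x^k+d_k)-\nabla F_i(x^k)\big),\qquad r_k=y_k-H_kd_k .$$
If
$$r_k\ne0\quad\text{and}\quad|\langle r_k,d_k\rangle|\ge c\,\|r_k\|\,\|d_k\|, \tag{2}$$
one may set $H_{k+1}=H_k+r_kr_k^T/\langle r_k,d_k\rangle$. In every other case set $H_{k+1}=H_k$. Increase $k$ and go to Step 2.

**Assumption 1.** *There is $\kappa\in(0,1)$ such that, with $\beta_k=1+\|H_k\|$,*
$$m_k(0)-m_k(d_k)\ge\kappa\,\omega(x^k)\min\{\omega(x^k)/\beta_k,\ \Delta_k\}\quad\text{for all }k.$$

**Assumption 2.** *Each $F_i$ is twice continuously differentiable, and $\|\nabla^2F_i(x)\|\le L$ on $\mathbb R^n$.*

**Assumption 3.** *The function $\phi$ is bounded below.*

The Pareto Cauchy point and the exact model minimizer satisfy Assumption 1 with $\kappa=1/2$ [1, Section 4]. Nothing is assumed about the size of $H_k$. From now on we suppose that the algorithm does not stop, so that $\omega(x^k)>0$ and $d_k\neq0$.

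**Remark 3.1.** Apart from Step 5, the only change from [1] is the cap $\gamma_3$. The weights may be Lagrange multipliers of the subproblem, but need not be. For $p=1$ the scheme covers [3, Algorithm 6.2] with a positive acceptance threshold. That algorithm also updates the matrix after rejected steps.

## 4 How Fast Can the Model Matrices Grow?

Suppose that $y_k=Ad_k$ with $A\in\mathbb S^n$. An update then maps the error $E=H_k-A$ to

$$E_+=E-\frac{(Es)(Es)^T}{\langle Es,s\rangle},\qquad s=\frac{d_k}{\|d_k\|}.$$

This map can enlarge the error. For $E=\operatorname{diag}(1,-1)$ and $\langle Es,s\rangle=c$, we get $\|E_+\|=1/c$. It also lowers the rank by one, which is the classical rank reduction formula of Wedderburn [16]. Rank is unstable under changes of $A$, so we look for a Lipschitz substitute. The idea is to give the *small* singular values the *large* weights.

**Definition 4.1.** *Put $K=6/c^2$ and $w_i=(K+1)^{i-1}$, and define*
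$$\Psi(E)=\sum_{i=1}^n w_i\,\sigma_i(E),\qquad \Theta=\sum_{i=1}^n w_i\le(7/c^2)^n .$$

By (1),

$$\|E\|\le\Psi(E)\le\Theta\|E\|,\qquad|\Psi(E)-\Psi(E')|\le\Theta\|E-E'\| . \tag{3}$$

**Lemma 4.1.** *Let $E\in\mathbb S^n$ and $\|s\|=1$. Suppose that $r=Es\ne0$ and $|\langle r,s\rangle|\ge c\|r\|$. Then $E_+=E-rr^T/\langle r,s\rangle$ satisfies*
$$\Psi(E_+)\le\Psi(E)-\frac c2\|r\| .$$

*Proof.* Write $\sigma_i=\sigma_i(E)$, and let $v_1,\dots,v_n$ be corresponding orthonormal eigenvectors. Let $j$ be the largest index with $\sigma_j>c\|r\|/2$. It exists because $\sigma_1\ge\|r\|$.

The correction has norm $\|r\|^2/|\langle r,s\rangle|\le\|r\|/c\le K\sigma_j$. Hence (1) gives

$$\sigma_i(E_+)\le\sigma_i+K\sigma_j\qquad\text{for } i<j. \tag{4}$$

We claim that the remaining singular values shift by one position:

$$\sigma_i(E_+)\le K\sigma_{i+1}\qquad\text{for } j\le i\le n. \tag{5}$$

Fix such an $i$ and let $V=\operatorname{span}\{v_{i+1},\dots,v_n\}$. For $v\in V$ we have $\|Ev\|\le\sigma_{i+1}\|v\|$, and $\sigma_{i+1}\le c\|r\|/2$. Write $s=s'+s''$ with $s'\perp V$ and $s''\in V$. Then

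$$c\|r\|\le|\langle r,s'\rangle|+|\langle s,Es''\rangle|\le\|r\|\,\|s'\|+\frac c2\|r\| ,$$

so $\|s'\|\ge c/2$. In particular, $W=V+\operatorname{span}\{s\}$ has dimension $n-i+1$.

Take $x=v+ts\in W$ with $v\in V$. The component of $x$ orthogonal to $V$ is $ts'$. Thus $|t|\le2\|x\|/c$, and $\|v\|\le(1+2/c)\|x\|$. Since $E_+s=0$ and $\langle r,v\rangle=\langle s,Ev\rangle$,

$$E_+x=E_+v=Ev-\frac{\langle s,Ev\rangle}{\langle r,s\rangle}\,r .$$

Therefore

$$\|E_+x\|\le\Big(1+\frac1c\Big)\|Ev\|\le\Big(1+\frac1c\Big)\Big(1+\frac2c\Big)\sigma_{i+1}\|x\|\le K\sigma_{i+1}\|x\| ,$$

and (5) follows from (1).

The weights satisfy $K\sum_{i<j}w_i=w_j-1$ and $Kw_{i-1}\le w_i$. Summing (4) and (5), we obtain

$$\Psi(E_+)\le\sum_{i<j}w_i\sigma_i+(w_j-1)\sigma_j+\sum_{i>j}Kw_{i-1}\sigma_i\le\Psi(E)-\sigma_j .$$

Finally, $\sigma_j>c\|r\|/2$. □

Define $u_k=\|r_k\|/\|d_k\|$ if the update is made at iteration $k$, and $u_k=0$ otherwise.

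**Proposition 4.1.** *Let $A,G,G'\in\mathbb S^n$ with $Ad_k=y_k$. Then*
$$\Psi(H_{k+1}-G')\le\Psi(H_k-G)-\frac c2u_k+\Theta\big(\|A-G\|+\|A-G'\|\big). \tag{6}$$

*Proof.* If the update is made, apply Lemma 4.1 to $E=H_k-A$ and $s=d_k/\|d_k\|$. Here $Es=-r_k/\|d_k\|$ and $E_+=H_{k+1}-A$, so
$$\Psi(H_{k+1}-A)\le\Psi(H_k-A)-\frac c2u_k.$$
If no update is made, this inequality is trivial. Now apply (3) to both sides. □

**Theorem 4.1.** *Let $d_k\ne0$ and $y_k$ be arbitrary vectors with $\|y_k\|\le L\|d_k\|$, and let $H_k$ be generated from them as in Step 5. Then, for all $k$,*
$$\|H_k\|+\frac c2\sum_{j<k}u_j\le\Theta\big(\|H_0\|+2Lk\big). \tag{7}$$
*In particular, (7) holds for SR1-TRMP under Assumption 2.*

*Proof.* There is $A\in\mathbb S^n$ with $Ad_k=y_k$ and $\|A\|\le L$. Indeed, take $A=0$ if $y_k=0$. Otherwise take $\|y_k\|/\|d_k\|$ times the identity or the Householder reflection that maps $d_k/\|d_k\|$ to $y_k/\|y_k\|$. With $G=G'=0$, inequality (6) gives
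$$\Psi(H_{k+1})\le\Psi(H_k)-\frac c2u_k+2\Theta L.$$
Sum these inequalities and use (3). □

## 5 Convergence to Pareto Critical Points

The first lemma is the usual lower bound on the radius. Put $\nu=\gamma_1\kappa(1-\eta_2)$.

**Lemma 5.1.** *Suppose that Assumptions 1 and 2 hold. Let $(M_j)$ be nondecreasing with $M_j\ge1+L+\|H_j\|$, and let $0<\varepsilon\le\Delta_0M_0$. If $\omega(x^j)\ge\varepsilon$ for all $j\le k$, then $\Delta_k\ge\nu\varepsilon/M_k$. If, in addition, iteration $k$ is successful, then*
$$\phi(x^k)-\phi(x^{k+1})\ge\eta_1\kappa\nu\,\varepsilon^2/M_k . \tag{8}$$

*Proof.* Each $F_i$ differs from its linearization by at most $L\|d\|^2/2$. Hence
$$|\phi(x^j+d_j)-m_j(d_j)|\le M_j\Delta_j^2/2.$$

Suppose that $\Delta_j\le\kappa(1-\eta_2)\varepsilon/M_j$. Then Assumption 1 gives $m_j(0)-m_j(d_j)\ge\kappa\varepsilon\Delta_j$. It follows that $|\rho_j-1|\le1-\eta_2$, and so $\Delta_{j+1}\ge\Delta_j$. In the opposite case, $\Delta_{j+1}\ge\gamma_1\Delta_j\ge\nu\varepsilon/M_j$.

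The bound on $\Delta_k$ follows by induction, since $M_j$ is nondecreasing. Combining it with Assumption 1 gives (8). □

**Theorem 5.1.** *Suppose that Assumptions 1, 2 and 3 hold. Then SR1-TRMP satisfies*
$$\liminf_{k\to\infty}\omega(x^k)=0 .$$
*More precisely, for $0<\varepsilon\le\min\{1,\Delta_0\}$, some $k\le\exp(C\varepsilon^{-2})$ has $\omega(x^k)<\varepsilon$. The constant $C$ depends only on $n$, $L$, $\|H_0\|$, $\Delta_0$, $\phi(x^0)-\inf\phi$, $\kappa$ and the data of Step 0.*

*Proof.* By Theorem 4.1 we may take $M_k=a+bk$, with $a=1+L+\Theta\|H_0\|$ and $b=2\Theta L$. Suppose that $\omega(x^k)\ge\varepsilon$ for all $k\le N$. Let $S(k)$ be the number of successful iterations with index below $k$. Step 4 and Lemma 5.1 give

$$\frac{\nu\varepsilon}{M_k}\le\Delta_k\le\Delta_0\,\gamma_3^{S(k)}\gamma_2^{\,k-S(k)}\qquad(k\le N).$$

Since $M_k$ is affine, there is a positive integer $k_0=O(1+\log(1/\varepsilon))$ such that $\Delta_0M_k/(\nu\varepsilon)\le\gamma_2^{-k/2}$ for all $k\ge k_0$. Taking logarithms, we get

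$$S(k)\ge\theta k\quad(k_0\le k\le N),\qquad\text{where }\ \theta=\frac{\log(1/\gamma_2)}{2\log(\gamma_3/\gamma_2)} .$$

Let $t=\lceil2/\theta\rceil$. If $k\ge k_0$ and $tk\le N$, the interval $[k,tk)$ contains at least $\theta tk-k\ge k$ successful iterations. On this interval $M_j\le(a+b)tk$. By (8), these iterations together reduce $\phi$ by at least $\eta_1\kappa\nu\varepsilon^2/((a+b)t)$.

Apply this to the disjoint intervals $[k_0t^l,k_0t^{l+1})$, $l\ge0$. If $N\ge k_0$, we obtain

$$\big\lfloor\log_t(N/k_0)\big\rfloor\le\frac{(a+b)\,t\,\big(\phi(x^0)-\inf\phi\big)}{\eta_1\kappa\nu\,\varepsilon^2}.$$

This proves the iteration bound. Since every $\omega(x^k)$ is positive, the lower limit is zero. □

**Remark 5.1.** A bounded sequence of iterates therefore has a Pareto critical accumulation point, and a convergent one has a Pareto critical limit. The proof uses only Lipschitz continuity of the gradients. Its constant does not depend on $p$.

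For convex objectives we recover the full conclusion of [1, Theorem 6.1].

**Corollary 5.1.** *In addition to Assumptions 1, 2 and 3, suppose that the $F_i$ are convex and that $\{\phi\le\phi(x^0)\}$ is bounded. Suppose also that $d_k$ attains a fixed fraction of the optimal decrease of $m_k$ in the trust region. Then $\phi(x^k)\to\min\phi$ and $\omega(x^k)\to0$.*

*Proof.* Let $x^*$ minimize $\phi$, and put $\delta_k=\phi(x^k)-\phi(x^*)>0$. Choose $D\ge\sqrt{\delta_0}$ larger than the diameter of the level set, and put $\chi_k=\delta_k/D$. For $0\le t\le D$, the step $d=t(x^*-x^k)/D$ has norm at most $t$. By convexity,
$$m_k(0)-m_k(d)\ge t\chi_k-\beta_kt^2/2.$$
The choice $t=\min\{\chi_k/\beta_k,\Delta_k\}\le D$ shows that Assumption 1 holds with $\chi_k$ in place of $\omega(x^k)$, for some $\kappa$.

The proofs of Lemma 5.1 and Theorem 5.1 use $\omega$ only through that assumption. Hence $\liminf\chi_k=0$, and $\delta_k\to0$ by monotonicity. Every accumulation point minimizes $\phi$, so $\omega(x^k)\to0$ by boundedness and continuity. □

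We turn to the rate for one objective. We require the radius to grow only in proportion to the step:

$$\Delta_{k+1}\le\max\{\Delta_k,\ \gamma_3\|d_k\|\}. \tag{9}$$

The rule of [3, Algorithm 6.2] satisfies (9) with $\gamma_3=5/2$.

**Theorem 5.2.** *Let $p=1$ and $f=F_1$. Suppose that Assumptions 1, 2, 3 and (9) hold, and that $x^k\to x^*$. Suppose that $\nabla^2f$ is positive definite at $x^*$ and Lipschitz near $x^*$.*

*i) The series $\sum\|d_k\|$ and $\sum u_k$ converge, and the sequence $H_k$ converges.*

*ii) Suppose moreover that, for all large $k$, the update is made whenever $r_k\neq0$. Suppose also that, for some $\zeta\in(0,1]$, we have $H_kd_k=-\nabla f(x^k)$ whenever $\|d_k\|<\zeta\Delta_k$. Then all iterations are eventually successful, and*
$$\sum_k\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}<\infty .$$
*In particular, the convergence is Q-superlinear.*

*Proof.* Write $g_k=\nabla f(x^k)$ and $G_k=\nabla^2f(x^k)$. The letter $C$ denotes constants independent of $k$. By Theorem 5.1, $\nabla f(x^*)=0$. Choose $R,\mu>0$ such that, on the ball of radius $2R$ about $x^*$, the Hessian is Lipschitz and its eigenvalues are at least $\mu$. After discarding finitely many iterations, we may assume that $\|x^k-x^*\|\le R$ for all $k$.

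i) The matrix $A_k=\int_0^1\nabla^2f(x^k+td_k)\,dt$ satisfies $A_kd_k=y_k$ and $\|A_k-G_k\|\le C\|d_k\|$. The latter follows from Lipschitz continuity if $\|d_k\|\le R$, and from Assumption 2 otherwise. Also $\|G_{k+1}-G_k\|\le C\|d_k\|$. Summing (6) with $G=G_k$ and $G'=G_{k+1}$ gives

$$\|H_k\|+\frac c2\sum_{j<k}u_j\le C\Big(1+\sum_{j<k}\|d_j\|\Big). \tag{10}$$

Let $P_k$ be one plus the total length of the successful steps with index below $k$. By (9), a successful iteration increases the radius by at most $\gamma_3\|d_j\|$. An unsuccessful one decreases it by at least $(1-\gamma_2)\|d_j\|$. Since the radius stays positive,
$$\sum_{j<k}\|d_j\|\le CP_k.$$
By (10), we may take $M_k=C_1P_k$ in Lemma 5.1, with $C_1$ as large as we wish.

Put $\varepsilon_k=\sqrt{2\mu(f(x^k)-f(x^*))}$. This sequence is positive and nonincreasing. Strong convexity gives $\|g_k\|\ge\varepsilon_k$ and $\|x^k-x^*\|\le\varepsilon_k/\mu$. For a successful $k$, apply (8) with $\varepsilon=\varepsilon_k$ to get
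$$\varepsilon_k^2-\varepsilon_{k+1}^2\ge\frac{\varepsilon_k^2}{CP_k}.$$
For such $k$ we also have $\|d_k\|\le2\varepsilon_k/\mu$. Therefore

$$\log P_{k+1}-\log P_k\le\frac{\|d_k\|}{P_k}\le C(\varepsilon_k-\varepsilon_{k+1}).$$

At unsuccessful iterations $P_k$ does not change. Hence $P_k$ is bounded, so $\sum\|d_k\|<\infty$, and (10) gives $\sum u_k<\infty$. Since $\|H_{k+1}-H_k\|\le u_k/c$, the matrices converge.

ii) For large $k$ we now have $\|r_k\|=u_k\|d_k\|$. By i),

$$H_kd_k=y_k-r_k=\nabla^2f(x^*)d_k+o(\|d_k\|).$$

Thus $f(x^k+d_k)-m_k(d_k)=o(\|d_k\|^2)$, and $\langle d_k,H_kd_k\rangle\ge\mu\|d_k\|^2/2$ for large $k$. As $m_k(d_k)<m_k(0)$, the last inequality implies $\|g_k\|\ge\mu\|d_k\|/4$. Assumption 1 and the boundedness of $H_k$ then give $m_k(0)-m_k(d_k)\ge\|d_k\|^2/C$. Consequently $\rho_k\to1$.

So the iterations are eventually successful and the radius eventually stops decreasing. Since $d_k\to0$, we have $H_kd_k=-g_k$ for large $k$, and hence $g_{k+1}=r_k$. With $e_k=\|x^k-x^*\|$,

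$$\mu e_{k+1}\le\|g_{k+1}\|=u_k\|d_k\|\le u_k(e_k+e_{k+1}).$$

Thus $e_{k+1}/e_k\le2u_k/\mu$ for large $k$, and the right side is summable. □

**Remark 5.2.** The hypothesis $x^k\to x^*$ holds if the initial level set is bounded and $x^*$ is its only critical point. This follows from Theorem 5.1 and the monotonicity of $f(x^k)$. Exact model minimizers satisfy the step condition in ii) with $\zeta=1$.

**Remark 5.3.** The hypothesis on skipping in ii), which is also made in [6], cannot be dropped. Take $f=\frac12\|x\|^2$, $x^0=(\sqrt3,1)$, $H_0=\operatorname{diag}(2,2/3)$ and $\Delta_0=2$. With exact steps, $\rho_k=1$ and $\langle r_k,d_k\rangle=0$ for all $k$. Every update is skipped, and $x^k=2^{-k}(\sqrt3,(-1)^k)$ converges only linearly.

## 6 What Cannot Be Improved?

We take $p=1$ and $n=2$, and write $F=F_1$. Repeating the objective gives examples for every $p$. As is customary for lower bounds (see, e.g., [11]), we prescribe the data along a run and then interpolate.

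**Lemma 6.1.** *Let the points $z_l\in\mathbb R^2$ be at mutual distance at least $1/2$, and let $|v_l|+\|h_l\|\le B$. There is $F\in C^\infty(\mathbb R^2)$ with $F(z_l)=v_l$ and $\nabla F(z_l)=h_l$. For each $m\ge0$, its derivatives of order $m$ are bounded by a constant depending only on $m$ and $B$.*

*Proof.* Take $F(x)=\sum_l\psi(x-z_l)\big(v_l+\langle h_l,x-z_l\rangle\big)$. Here $\psi$ is a fixed smooth function, equal to one near $0$ and supported in $\|x\|<1/4$. □

Consider the following realization of SR1-TRMP, which agrees with [3, Algorithm 6.2] on the runs below.

- The step is the exact model minimizer, and $\eta_1\le1/2<\eta_2$.
- The update is made whenever (2) holds, also after rejected steps.
- The radius is halved if $\rho_k=0$, kept if $\rho_k=1/2$, and doubled if $\rho_k=1$ and $\|d_k\|=\Delta_k$.

**Theorem 6.1.** *Let $0<c\le1/2$. There is $\Lambda_0$, depending only on $c$, such that the following holds for this realization started from $\Delta_0=8$ and $H_0=\operatorname{diag}(0,\Lambda_0)$.*

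*i) There is $F\in C^\infty(\mathbb R^2)$ for which $\limsup_k\|\nabla F(x^k)\|\ge1$.*

*ii) For every $\varepsilon\in(0,1]$ there is $F\in C^\infty(\mathbb R^2)$ for which $\|\nabla F(x^k)\|>\varepsilon$ for all $k<\lfloor\exp(\varepsilon^{-2})\rfloor$.*

*In both cases $\|H_k\|\ge k/7$ for all $k$. Moreover, $F$ and its derivatives of each order are bounded by constants independent of $\varepsilon$.*

*Proof.* Put $\Lambda_j=\Lambda_0+j$. Let $q_j\in(0,1]$ be any sequence with $\sum_jq_j^2/\Lambda_j\le4$, and put $\delta_j=\min\{q_j,q_{j+1}\}^2/\Lambda_j$.

The run consists of cycles of seven iterations. Cycle $j$ starts with radius $8$ and matrix $\operatorname{diag}(0,\Lambda_j)$. At each of its seven iterates the gradient is prescribed to be $g=(-\delta_j,q_j)$. We set $F(x^0)=0$. Constants in $O(\cdot)$ are absolute.

*a) The steps.* Every subproblem in cycle $j$ will have $1\le\Delta\le8$ and

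$$H=\begin{pmatrix}a&b\\b&h\end{pmatrix},\qquad-4\le a\le0,\quad0\le b\le2,\quad h\ge\Lambda_j-1 .$$

A minimizer $d=(d',d'')$ satisfies $(H+\tau I)d=-g$ for some $\tau\ge0$, where $H+\tau I$ is positive semidefinite and $\tau(\Delta-\|d\|)=0$ [3, Theorem 4.1]. Elimination gives

$$d''=-\frac{q_j+bd'}{h+\tau},\qquad\Big(a+\tau-\frac{b^2}{h+\tau}\Big)d'=\delta_j+\frac{bq_j}{h+\tau}>0 .$$

The bracket is a Schur complement of $H+\tau I$, so it is nonnegative, and hence positive. It follows that $d'>0$, that $\tau>0$, and that the minimizer is unique and lies on the boundary. Also $|hd''|\le17$. Thus

$$d=(\Delta,0)+O(1/\Lambda_j),\qquad\|Hd\|=O(1). \tag{11}$$

*b) Three rejected steps.* The first three iterations have radii $8,4,2$. At their trial points we prescribe the current value of $F$, so that $\rho=0$. We prescribe there the gradient $g+(H+U)d$, where $U$ is successively

$$U_1=-\begin{pmatrix}4&-2\\-2&1\end{pmatrix},\qquad U_2=\begin{pmatrix}2&-2\\-2&2\end{pmatrix},\qquad U_3=\begin{pmatrix}2&0\\0&0\end{pmatrix}.$$

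These gradients are bounded, by (11). The matrices $U$ have rank one, with ranges spanned by $(2,-1)$, $(1,-1)$ and $(1,0)$. The residual is $r=Ud$. By (11),
$$\frac{|\langle r,d\rangle|}{\|r\|\,\|d\|}\ge\frac1{\sqrt2}-O(1/\Lambda_j),$$
so (2) holds for large $\Lambda_0$. The correction $rr^T/\langle r,d\rangle$ equals $U$. The resulting matrices are

$$\begin{pmatrix}-4&2\\2&\Lambda_j-1\end{pmatrix},\qquad\operatorname{diag}(-2,\Lambda_j+1),\qquad\operatorname{diag}(0,\Lambda_{j+1}).$$

*c) Four accepted steps.* The remaining iterations have radii $1,2,4,8$. We prescribe the values of $F$ so that the ratios are $1,1,1,1/2$. The cycle then ends with radius $8$.

The new gradient $g_+=(-\delta_+,q_+)$ equals $g$ after the first three of these steps, and $(-\delta_{j+1},q_{j+1})$ after the last. Here $r=g_++\tau d$ and $\tau d'=\delta_j$, so $\tau\|d\|\le2\delta_j$ for large $\Lambda_0$. Both $\delta_j$ and $\delta_+$ are at most $q_+/\Lambda_j$. Hence

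$$\|r-(0,q_+)\|\le3q_+/\Lambda_j .$$

By (11), $|\langle r,d\rangle|/(\|r\|\|d\|)=O(1/\Lambda_j)$, which is below $c$ for large $\Lambda_0$. All four updates are therefore skipped, and the next cycle starts as required.

Each of these four steps has model decrease at most $8\delta_j+q_j^2/(2\Lambda_j)\le9q_j^2/\Lambda_j$. So all prescribed values lie in $[-144,0]$.

*d) Interpolation.* Relative to the start of the cycle, the first coordinates of its trial points are $8,4,2,1,3,7,15$, up to $O(1/\Lambda_j)$. The last of these points starts the next cycle. For large $\Lambda_0$, all points are thus at mutual distance at least $1/2$. Lemma 6.1 provides $F$, and by induction the algorithm produces the prescribed run. In cycle $j$ we have $\|H_k\|\ge\Lambda_j-1\ge k/7$.

For i), let $q_j=1$ when $j$ is a power of two, and $q_j=1/(j+1)$ otherwise. For ii), let $q_j=\varepsilon$ for $j<\lfloor\exp(\varepsilon^{-2})\rfloor$, and $q_j=1/(j+1)$ afterwards. In both cases $\sum_jq_j^2/\Lambda_j\le4$. □

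We finally examine the BFGS update,

$$H_{k+1}=H_k-\frac{H_kd_kd_k^TH_k}{\langle d_k,H_kd_k\rangle}+\frac{y_ky_k^T}{\langle y_k,d_k\rangle}.$$

Its failure on nonconvex functions with line searches is due to Dai [17] and Mascarenhas [18]. In the present setting, where the iterates may be unbounded, a short example suffices.

**Proposition 6.1.** *There is $F\in C^\infty(\mathbb R^2)$, bounded together with all its derivatives, for which the method with exact steps and BFGS updates has $\rho_k=1$, $\langle y_k,d_k\rangle>0$ and $\|\nabla F(x^k)\|\ge1$ for all $k$.*

*Proof.* Take $\Delta_0=2$, let $x^{k+1}=x^k+d_k$, and prescribe

$$d_k=\big(1,(-1)^{k+1}2^{-k}\big),\qquad F(x^k)=3\cdot2^{-k},\qquad g_k=\nabla F(x^k)=\big(-2^{1-k},(-1)^k\big).$$

Lemma 6.1 provides $F$. Let $H_k=\operatorname{diag}(2^{1-k},2^k)$. Then $H_kd_k=-g_k$ and $\|d_k\|<2$, so $d_k$ is the exact step. Moreover, $y_k=(2^{-k},2(-1)^{k+1})$ and

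$$\langle y_k,d_k\rangle=\langle d_k,H_kd_k\rangle=3\cdot2^{-k},\qquad y_ky_k^T-g_kg_k^T=3\operatorname{diag}(-4^{-k},1).$$

Thus BFGS maps $H_k$ to $H_{k+1}$. The actual and predicted decreases both equal $3\cdot2^{-k-1}$. □

**Remark 6.1.** Powell's damping [3, Section 18.3] is never activated in this example. Skipping the update unless $\langle y_k,d_k\rangle\ge c\|y_k\|\|d_k\|>0$ would exclude it, since the trace of $H_k$ then grows by at most $L/c$ per iteration.

## 7 Satisficing Processes with Learning

In the behavioral reading of [1], $\phi$ is the highest unmet need and the trust region is a consideration set. The gap between model and outcome is a disconfirmation bias. Step 5 adds a rule by which the agent revises the model.

**1) Revisions do not destabilize the process.** The residual $r_k$ is the disconfirmation of the agent's weighted marginal expectations. One revision can make the model much worse. Nevertheless, (7) bounds the average size of the disconfirmations on which the agent acts:

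$$\limsup_{k\to\infty}\frac1k\sum_{j<k}u_j\le\frac{4\Theta L}{c}.$$

By Theorem 5.1, the agent meets every tolerance on $\omega$ without knowing a bound on the curvature of the needs.

**2) Ignored disconfirmations are costly.** The agent of Theorem 6.1 revises after failures, but discards the evidence that follows successes. The belief that one direction is costly then hardens from cycle to cycle. The agent may need exponentially many periods to become nearly satisfied, and may later lose that satisfaction again.

## 8 Concluding Remarks

The angle test that protects SR1 against small denominators also limits the growth of its matrices to a linear rate. This gives the multiobjective method of [1] an implementable matrix update with a convergence guarantee. It also removes the boundedness hypothesis from the scalar SR1 theory and, when no update is skipped, improves the $(n+1)$-step rate to a one-step rate.

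Three questions remain open here. We do not know the best dependence of (7) on $n$. Our examples have unbounded iterates, so they do not decide whether a bounded SR1 run can have a noncritical accumulation point. Finally, the superlinear rate is proved only for one objective.
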